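# Minimax testing for linear combinations of translated features with arbitrary separation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear combination of $s$ translates of a known smooth feature is observed in Gaussian noise. The coefficients are arbitrary, and the locations are off the grid, in an interval $p$ times wider than the feature. We determine the minimax rate of signal detection and of goodness-of-fit testing, up to constants, as a function of $s$, $p$ and the minimal distance between locations, which may be zero. Earlier upper bounds suggested that this problem behaves like a sparse linear model. We show that this is true for separated locations and false in general. For $s>\sqrt p$ a new regime appears, whose exponents depend on the shape of the feature. In units of the noise variance, the critical energy is $(ps)^{1/3}\vee\sqrt s$ for Gaussian features and $p^{1/4}s^{1/2}$ for Lorentzian features, against $\sqrt p$ in the linear model.

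The optimal test rests on a concentration theorem: every combination of $s$ translates keeps a fixed fraction of its energy on time-frequency cells of total area $O(s)$, whatever the cancellations between its terms. We apply the results to testing a prescribed list of locations and to Gaussian spikes sampled on a finite grid.

**MSC2020:** Primary 62G10; secondary 62C20, 42C15.

**Keywords:** Goodness-of-fit testing, minimax rate, off-the-grid methods, signal detection, spikes deconvolution.

## 1. Introduction

A spectrum in chemical analysis is a sum of peaks of known shape, typically Gaussian, Lorentzian or Voigt, with unknown positions and amplitudes. One wants to decide whether it differs from a reference spectrum, or whether there is any signal at all. Real peaks overlap, whereas most guarantees for off-the-grid methods assume that they do not. This paper finds the smallest detectable difference, with or without overlap.

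### 1.1. Model

We observe
$$
y=f+\varepsilon w,\qquad f=\sum_{\ell=1}^s\beta_\ell\,h(\cdot-\theta_\ell),\qquad \beta_\ell\in\mathbb R,\quad \theta_\ell\in[0,p].\tag{1}
$$
The feature $h\in L^2(\mathbb R)$, the length $p\ge1$ and the noise level $\varepsilon$ are known, and $w$ is standard Gaussian white noise on $\mathbb R$. Features of scale $\sigma$ located in an interval $\Theta$ reduce to (1) by a dilation, with $p=|\Theta|/\sigma$.

For $\delta\ge0$, let $\mathcal F_s(\delta)$ be the set of signals in (1) such that $|\theta_\ell-\theta_{\ell'}|\ge\delta$ for $\ell\ne\ell'$. The coefficients may vanish and are not bounded. The value $\delta=0$ means that no separation is assumed. We always suppose $\delta\le p/(2s)$, so that the locations have room to move.

### 1.2. Previous work

Off-the-grid recovery by total variation minimization was developed in [11, 9], and prediction bounds under separation are proved in [23, 5]. For positive coefficients, noiseless recovery needs no separation [22].

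Our starting point is the work of Butucea, Delmas, Dutfoy and Hardy [6] on goodness-of-fit testing for translated features. With $T$ observations, they show that a squared distance of order
$$
\varepsilon^2\min\big(\sqrt T,\ s\log(ep)\big)\tag{2}
$$
can be detected. The second bound needs $\delta$ larger than a constant. They compare (2) with the lower bound of [17] for sparse linear regression, and prove no lower bound in their own model.

For an $s$-sparse mean in $\mathbb R^p$, the exact order is $\varepsilon^2s\log(1+\sqrt p/s)$, see [3, 10]. Off-the-grid detection with Fourier features is studied in [8, 2]. For such features, Ostrovskii [21] detects at energy $\varepsilon^2s$, up to logarithmic factors, without separation. General criteria for Gaussian mean detection are given in [1]. We know of no matching bounds in model (1).

Two results are close to our concentration theorem. Erdélyi [13] proved that a sum of $s$ shifted Gaussians satisfies $\|f'\|\le C\sqrt s\|f\|$. Cai, Chen, Shao and Wang [7] proved that sums of $s$ complex exponentials on an interval are approximately $s$-sparse in a fixed basis, up to logarithmic factors. Neither a bandwidth bound nor plain sparsity gives the rates below. One also needs to know that the high-frequency coefficients come in large groups.

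### 1.3. Description of the results

We treat features with $|\hat h|\asymp e^{-Q}$, where $Q$ has regular polynomial growth and $Q(1)=1$. For $s^2>p$, define $b>1$ and $b_\delta$ by
$$
b\,Q(b)=s^2/p,\qquad b_\delta=b\wedge(1\vee\delta^{-1}).
$$
Our main result, Theorem 4.1, is that the squared minimax separation rate is of order $\varepsilon^2\psi$, where
$$
\psi(s,p,\delta)=\begin{cases}s\log(ep/s^2)&\text{if } s^2\le p,\\[2pt] \sqrt{s+p\,b_\delta}&\text{if } s^2>p.\end{cases}\tag{3}
$$

The equation for $b$ can be read as follows. A cluster of $k$ features can cancel its low frequencies and place its energy near the frequency $a$ at which $Q(a)=k$. Such a cluster has length $k/a$, so it has $pa/k$ possible positions, and the signal can afford $s/k$ clusters. Sparsity stops helping when $(s/k)^2\ge pa/k$, that is, when $a\le b$. The problem is then as hard as unstructured detection in dimension $pa$.

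The main difficulty is to show that no other configuration is harder. This follows from Theorem 3.1, whose proof uses a $\bar\partial$-estimate in place of dual certificates. The same theorem shows that the prediction rate depends neither on $\delta$ nor on the shape of the feature, so the new regime is specific to testing.

### 1.4. Roadmap of the paper

Section 2 describes the admissible features. Section 3 states the concentration theorem, and Section 4 gives the testing results. Section 5 treats sampled Gaussian spikes. The longer proofs are in Section 6.

We write $\|\cdot\|$ for the $L^2(\mathbb R)$ norm, $|\cdot|$ for Euclidean norms and lengths, and $\hat f(\omega)=\int f(t)e^{-i\omega t}dt$. Positive constants $c,C$ may change from line to line. Unless indicated, they depend only on the constant $A$ below.

## 2. Features covered by the model

### 2.1. Regularity of the feature

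**Assumption 2.1.** The feature $h$ is real-valued. There are $A\ge2$ and an even function $Q$ of class $\mathcal C^2$, non-decreasing on $\mathbb R_+$ with $Q(1)=1$, such that:

1. $A^{-1}e^{-Q}\le|\hat h|\le Ae^{-Q}$;
2. for $\omega\ge1$, we have $A^{-1}Q(\omega)\le\omega Q'(\omega)\le AQ(\omega)$ and $\omega^2|Q''(\omega)|\le AQ(\omega)$;
3. $|Q''|\le A$ on $[0,1]$.

We set $q=A/(A-1)\in(1,2]$. The assumption implies
$$
t^{1/A}Q(\omega)\le Q(t\omega)\le t^AQ(\omega)\qquad\text{for } t,\omega\ge1.\tag{4}
$$

### 2.2. Examples

The assumption holds whenever $|\hat h(\omega)|\asymp e^{-c|\omega|^\gamma}$ for some $c,\gamma>0$. This covers the Gaussian ($\gamma=2$), the Lorentzian and the hyperbolic secant ($\gamma=1$), and all symmetric stable densities. It also holds for Voigt profiles, with $Q(\omega)\asymp\omega^2$ for $\omega\ge1$. Band-limited features are not covered.

**Remark 2.2 (Smoothness is necessary).** Suppose that $h\in L^2$ is not in the Sobolev space $H^m$. Then no energy is large enough for detection over $\mathcal F_{m+1}(0)$.

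Indeed, let $f_t$ be the $m$-th difference of $h$ with step $t$, normalized in $L^2$. By Fatou's lemma the normalizing factor divided by $t^m$ tends to infinity as $t\to0$. Hence $|\hat f_t(\omega)|\le o(1)|\omega|^m|\hat h(\omega)|$, and $f_t\to0$ weakly. The class therefore contains arbitrarily large families of unit vectors with arbitrarily small inner products. The claim follows from (14) below, with the uniform prior on a multiple of such a family.

## 3. Concentration of the signals and prediction bound

For $j\ge0$, put $a_j=2^j$. Let $k_j$ be the smallest power of two with $k_j\ge Q(a_j)\vee K$, where $K$ is a constant chosen in the proof, and put $\lambda_j=k_j/a_j$. Define the frequency bands $B_0=[0,2)$ and $B_j=[2^j,2^{j+1})$ for $j\ge1$.

The *cell* $(j,n)$, for $n\in\mathbb Z$, is the rectangle $[n\lambda_j,(n+1)\lambda_j)\times B_j$. We call $j$ its *level*. Its area is of order $k_j$.

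**Theorem 3.1.** *Under Assumption 2.1, there are constants $K,C$ and $c_0\in(0,1)$, and linear maps $\Gamma_{j,n}:L^2(\mathbb R;\mathbb R)\to\mathbb R^{d_j}$ with $d_j\le Ck_j$, such that $\sum_{j,n}|\Gamma_{j,n}f|^2\le\|f\|^2$ for all $f$ and the following holds. For every set $\Lambda\subset[0,p]$ of at most $s$ points, there is a set $\mathcal S$ of cells such that:*

*(i) every $f\in\operatorname{span}\{h(\cdot-\theta):\theta\in\Lambda\}$ satisfies*
$$\sum_{(j,n)\in\mathcal S}|\Gamma_{j,n}f|^2\ge c_0^2\|f\|^2;$$

*(ii) $\sum_{(j,n)\in\mathcal S}k_j\le Cs$;*

*(iii) every $(j,n)\in\mathcal S$ satisfies $|n|\le p/\lambda_j+C(s/k_j)^{1/q}$. If $\Lambda$ is a union of two $\delta$-separated sets, it also satisfies $2^j\le C(1\vee\delta^{-1})$.*

The maps $\Gamma_{j,n}$ are explicit and depend only on $h$. They collect coefficients in a frame of wave packets, akin to the wave atoms of [12]. The proof is in Sections 6.1 and 6.2.

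**Corollary 3.2.** *Under Assumption 2.1,*
$$
\inf_{\tilde f}\sup_{f\in\mathcal F_s(\delta)}\mathbb E_f\|\tilde f-f\|^2\asymp\varepsilon^2s\log(e+p/s).
$$

The proof is in Section 6.5. It uses a minimum distance estimator, which we do not claim to be efficiently computable.

## 4. Goodness-of-fit testing

### 4.1. Test problem

Given $f^0\in\mathcal F_s(\delta)$, we test
$$
H_0:\ f=f^0\qquad\text{against}\qquad H_1(\rho):\ f\in\mathcal F_s(\delta),\ \ \|f-f^0\|\ge\rho .
$$
Signal detection is the case $f^0=0$. The minimax risk and the minimax separation rate are
$$
R^\star_\rho=\inf_\Psi\Big(\mathbb P_{f^0}(\Psi=1)+\sup_{f\in H_1(\rho)}\mathbb P_f(\Psi=0)\Big),\qquad \rho^\star(\alpha)=\inf\{\rho>0:R_\rho^\star\le\alpha\}.
$$

### 4.2. Main results

**Theorem 4.1.** *Let Assumption 2.1 hold. Let $s\ge1$, $p\ge1$, $0\le\delta\le p/(2s)$ and $\alpha\in(0,1)$. For every $f^0\in\mathcal F_s(\delta)$,*
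$$
\rho^\star(\alpha)^2\le C\log(e/\alpha)\,\varepsilon^2\,\psi(s,p,\delta).
$$
*If $f^0=0$, or if $\delta=0$ and $f^0$ is any combination of at most $s/2$ features, then*
$$
\rho^\star(\alpha)^2\ge c_\alpha\,\varepsilon^2\,\psi(s,p,\delta),
$$
*where $c_\alpha>0$ depends only on $A$ and $\alpha$.*

The lower bound is proved in Section 6.4. The upper bound follows by applying the next proposition to $y-f^0$. The proposition also allows coloured noise and some model error.

**Proposition 4.2.** *Let Assumption 2.1 hold. Suppose that $g\in L^2(\mathbb R)$ is observed in centered Gaussian noise whose covariance is known and at most $\varepsilon^2\mathrm{Id}$. There is a test which rejects with probability at most $\alpha/2$ if $g=0$. It rejects with probability at least $1-\alpha/2$ if some $f\in\mathcal F_s(\delta)-\mathcal F_s(\delta)$ satisfies*
$$
\|f\|^2\ge C\log(e/\alpha)\,\varepsilon^2\psi(s,p,\delta)\qquad\text{and}\qquad\|g-f\|\le c_0\|f\|/2 .
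$$

The test is built in Section 6.3 from thresholded chi-square statistics. It uses a number of linear functionals that is polynomial in $s$ and $p$, and it does not optimize over locations.

**Remark 4.3 (Unknown sparsity).** Take $\delta=0$, run the tests for $s=2^i$, $i\ge0$, with risks $\alpha/(2(i+1)^2)$, and reject if one of them does. This does not use $s$, and it costs at most a factor $C\log\log(16s)$.

### 4.3. Rates for signal detection

If $Q(\omega)\asymp\omega^\gamma$, $\delta=0$ and $s^2>p$, then
$$
\psi\asymp\sqrt s+\big(s\,p^{\gamma/2}\big)^{1/(\gamma+1)}.
$$
The order of $\rho^\star(\alpha)^2/\varepsilon^2$ at fixed $\alpha$ is thus as follows.

| | $s\le\sqrt p$ | $\sqrt p<s\le p^2$ | $s>p^2$ |
|---|---|---|---|
| Any admissible feature, $1\le\delta\le p/(2s)$ | $s\log(ep/s^2)$ | $\sqrt p$ | not possible |
| Gaussian or Voigt, $\delta=0$ | $s\log(ep/s^2)$ | $(ps)^{1/3}$ | $\sqrt s$ |
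| Lorentzian, $\delta=0$ | $s\log(ep/s^2)$ | $p^{1/4}s^{1/2}$ | $p^{1/4}s^{1/2}$ |

By (3), the rate of the sparse linear model holds exactly when $s^2=O(p)$ or $\delta$ is bounded away from zero. For $s\gg\sqrt p$, a separation of the order of the feature width is therefore necessary for that rate. In the new regime, our least favourable signals have coefficients of both signs.

### 4.4. Testing a prescribed list of locations

The authors of [6] also test whether all locations belong to a given list, assuming separation and prescribed signs. If the discrepancy is measured in $L^2$, the list can be tested without either assumption. Let $V_0$ be the span of the features at $s^0$ given points of $[0,p]$.

**Corollary 4.4.** *Under Assumption 2.1, the hypothesis $f\in V_0$ can be tested with risk at most $\alpha$ against*
$$
f\in V_0+\mathcal F_s(0),\qquad\operatorname{dist}(f,V_0)^2\ge C\log(e/\alpha)\,\varepsilon^2\psi(s+s^0,p,0).
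$$

*Proof.* Project $y$ on $V_0^\perp$. The projected signal belongs to $\mathcal F_{s+s^0}(0)$ and has norm $\operatorname{dist}(f,V_0)$. The projected noise has covariance at most $\varepsilon^2\mathrm{Id}$. Apply Proposition 4.2. ∎

## 5. Gaussian spikes observed on a grid

Let $h(t)=e^{-t^2/2}$. Suppose that we observe $y_i=f(t_i)+\bar\sigma G_i$ for $i=1,\dots,T$, where the $t_i$ form a grid of step $\Delta$ and the $G_i$ are independent standard Gaussian variables. Put $\|f\|_T^2=\Delta\sum_if(t_i)^2$ and $\varepsilon^2=\bar\sigma^2\Delta$.

**Theorem 5.1.** *There is a universal constant $C_0$ such that Theorem 4.1 holds in this model, with the norm $\|\cdot\|_T$, provided that $\Delta\le1/(C_0\sqrt s)$ and $[t_1,t_T]\supset[-C_0\sqrt s,\,p+C_0\sqrt s]$.*

The proof is in Section 6.6. After a dilation, this is the Gaussian example of [6], where the grid extends beyond $[0,p]$ by a fixed fraction of $p$. The theorem then gives the minimax rate for all $s$ up to a small multiple of $\min(p^2,\Delta^{-2})$.

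For instance, let $s\asymp p^{3/4}$ and let $T$ be large. With separation, (2) gives $p^{3/4}\log p$ and the true order is $p^{1/2}$. Without separation, (2) gives only $\sqrt T$ and the true order is $p^{7/12}$.

## 6. Technical proofs

### 6.1. Three analytic lemmas

**Lemma 6.1.** *Let $a\ge1$ and $a/C_*\le|\xi|\vee1\le C_*a$. Put $R_\xi(v)=Q(\xi+av)-Q(\xi)-aQ'(\xi)v$. Then, with $C$ depending on $A$ and $C_*$,*
$$
a|Q'(\xi)|\le CQ(a),\qquad|R_\xi(v)|\le CQ(a)\,(v^2\vee|v|^A)\quad\text{for all }v\in\mathbb R.
$$

*Proof.* With $\bar\omega=|\omega|\vee1$, Assumption 2.1 gives $|Q^{(i)}(\omega)|\le AQ(\bar\omega)\bar\omega^{-i}$ for $i=0,1,2$. With (4), this proves the first bound. For $|v|\le1/(2C_*)$, the second follows from Taylor's formula. For larger $|v|$, bound the three terms of $R_\xi$ separately using (4). ∎

In the rest of this subsection, $D\ge1$ is fixed and constants may depend on it. Let $k\ge1$ and define
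$$
\phi(t)=(1+t^2)^{q/2}-1,\qquad\Phi(x+it)=\frac{k\,\phi(t)}{8D},\qquad\frac1{W(v)}=\sqrt k\int_{\mathbb R}e^{2kvt-2\Phi(it)}dt .
$$
The window $W$ is even. We have $\phi(t)\le t^2\wedge|t|^q$ and $\phi''(t)\ge(q-1)(1+t^2)^{q/2-1}$.

**Lemma 6.2.** *For all $v$, $W(v)\le\exp\big(1-Dk(v^2\vee|v|^A)\big)$. For $|v|\le k^{-1/2}$, $W(v)\ge c$.*

*Proof.* Let $v\ge0$ and $t_0=D(v\vee v^{A-1})$, so that $\phi(2t_0)\le4Dvt_0$. On $[t_0,t_0+k^{-1/2}]$ we have $\phi(t)\le\phi(2t_0)+4/k$. Restricting the integral to this interval gives $1/W(v)\ge e^{kvt_0-1}$.

By concavity of $x\mapsto(1+x)^{q/2}-1$, we have $k\phi(u/\sqrt k)\ge\phi(u)$. Hence $1/W(v)\le\int e^{2|u|-\phi(u)/(4D)}du<\infty$ for $|v|\le k^{-1/2}$. ∎

Let $x_1,\dots,x_s$ be distinct reals with counting measure $\mu$. Let $|\tau|\le D$ and $\zeta_\ell=x_\ell+i\tau$. For complex numbers $c_\ell$, set
$$
U(v)=\sum_\ell c_\ell\,e^{-ikv\bar\zeta_\ell},\qquad F(z)=\int_{\mathbb R} U(v)W(v)e^{ikvz}dv.\tag{5}
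$$

Put $r_0=1/(4D)$. A half-open dyadic interval $J$ is *heavy* if
$$
|J|\ge r_0\qquad\text{and}\qquad\mu(J)>\eta k|J|^q,
$$
where $\eta>0$ is a small constant fixed in the next proof. There are finitely many heavy intervals. Let $7J$ be the closed interval with the same center as $J$ and length $7|J|$. Let $E$ be a set that contains $7J$ for every heavy $J$. If $|\tau|<1/D$, we also require $E$ to contain all the intervals $[x_\ell-1,x_\ell+1]$.

**Lemma 6.3.** *If $k\ge r_0^{-2}$ and $N\ge\sqrt k$, then*
$$
\frac1N\sum_{l\in\mathbb Z:\ \operatorname{dist}(l/N,E)\ge2}|F(l/N)|^2\le Ck^{-3/2}\int|U|^2W .
$$

We use Hörmander's theorem in the following form. Let $\varphi=\varphi_0+\varphi_1$ on $\mathbb C$, where $\varphi_0$ is smooth with Laplacian $\nabla^2\varphi_0>0$ and $\varphi_1$ is subharmonic. If the right side below is finite, then $\bar\partial u=g$ has a solution with
$$
\int_{\mathbb C}|u|^2e^{-\varphi}\le8\int_{\mathbb C}\frac{|g|^2e^{-\varphi}}{\nabla^2\varphi_0}.\tag{6}
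$$
This is [14, Lemma 4.4.1], combined with the regularization in the proof of [14, Theorem 4.4.2]. Forcing zeros by means of averaged logarithmic poles is a device from interpolation theory [4]. Here the averaging radii adapt to the clusters.

*Proof of Lemma 6.3.* **Step 1: orthogonality.** Let $\langle\cdot,\cdot\rangle_\Phi$ be the inner product of $L^2(\mathbb C,e^{-2\Phi})$, and let $G$ be entire with $\|G\|_\Phi<\infty$. By the sub-mean inequality, $\int|G(x+it)|^2dx$ is locally bounded in $t$. The Paley–Wiener theorem for strips then gives $G(z)=\int\tilde G(v)e^{ikvz}dv$ on $\mathbb C$. Plancherel's formula on horizontal lines and the definition of $W$ yield
$$
\|F\|_\Phi^2=\frac{2\pi}{k^{3/2}}\int|U|^2W,\qquad\langle G,F\rangle_\Phi=\frac{2\pi}{k^{3/2}}\int\tilde G\,\bar U=\frac{2\pi}{k^{3/2}}\sum_\ell\bar c_\ell\,G(\zeta_\ell).\tag{7}
$$

**Step 2: radii.** Define the $\frac12$-Lipschitz function
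$$
r(x)=r_0\vee\max_{J\text{ heavy}}\big(|J|-\tfrac12\operatorname{dist}(x,J)\big).
$$
Let $\mathbb D_\ell$ be the open disc with center $\zeta_\ell$ and radius $r_\ell=r(x_\ell)$. We claim that, for $\eta$ small enough,
$$
4\sum_\ell r_\ell^{-2}\mathbf 1_{\mathbb D_\ell}\le\nabla^2\Phi.\tag{8}
$$

Fix $z=x+it$ in at least one disc, and write $r=r(x)$. If $z\in\mathbb D_\ell$, the Lipschitz property gives $2r/3<r_\ell<2r$. Hence $|x-x_\ell|<2r$ and $(1+t^2)^{1/2}\le Cr$.

The interval $(x-2r,x+2r)$ meets at most two dyadic intervals with length in $[4r,8r)$. Neither is heavy, since otherwise $r(x)\ge3r$. So at most $2\eta k(8r)^q$ discs contain $z$. The left side of (8) is thus at most $C\eta kr^{q-2}\le C'\eta k\phi''(t)$, which proves the claim.

**Step 3: weight and cutoff.** Put
$$
u_\ell(z)=\Big(\log\frac{|z-\zeta_\ell|}{r_\ell}+\frac12-\frac{|z-\zeta_\ell|^2}{2r_\ell^2}\Big)\mathbf 1_{\mathbb D_\ell}(z).
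$$
Then $u_\ell\le0$, and $\nabla^2u_\ell$ is a point mass $2\pi$ at $\zeta_\ell$ minus $2r_\ell^{-2}\mathbf 1_{\mathbb D_\ell}$. By (8), the function $\varphi_1=\Phi+2\sum_\ell u_\ell$ is subharmonic. Take $\varphi_0=\Phi$. Then $\varphi\le2\Phi$, with equality outside the discs.

Define the Lipschitz cutoff
$$
\chi(x+it)=\big(1\wedge\operatorname{dist}(x,E)\big)\,\big(1\wedge(2-|t|/r_0)_+\big).
$$
It vanishes on every disc, for the following reasons.

- If $r_\ell>r_0$, some heavy $J$ has $r_\ell\le|J|$ and $\operatorname{dist}(x_\ell,J)\le2|J|$. So $\mathbb D_\ell$ projects into $7J\subset E$.
- If $r_\ell=r_0$ and $|\tau|<1/D$, then $\mathbb D_\ell$ projects into $[x_\ell-1,x_\ell+1]\subset E$.
- If $r_\ell=r_0$ and $|\tau|\ge1/D$, then $\mathbb D_\ell\subset\{|t|>3r_0\}$.

Moreover $\bar\partial\chi$ is bounded by $C$ and supported in $\{|t|\le2r_0\}$, where $\nabla^2\Phi\ge ck$.

**Step 4: conclusion.** By (6), there is $u$ with $\bar\partial u=F\bar\partial\chi$ and
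$$
\|u\|_\Phi^2\le\int|u|^2e^{-\varphi}\le Ck^{-1}\|F\|_\Phi^2 .
$$
The function $G=\chi F-u$ is entire, has finite norm, and equals $-u$ on $\mathbb D_\ell$. Since $e^{-\varphi}$ is not integrable near $\zeta_\ell$, we get $G(\zeta_\ell)=0$ for every $\ell$. By (7), $\langle G,F\rangle_\Phi=0$, so
$$
\int\chi|F|^2e^{-2\Phi}=\langle u,F\rangle_\Phi\le Ck^{-1/2}\|F\|^2_\Phi.
$$

If $\operatorname{dist}(l/N,E)\ge2$, then $\chi=1$ and $2\Phi\le1$ on the disc with center $l/N$ and radius $k^{-1/2}$. A point lies in at most $3Nk^{-1/2}$ such discs. By the sub-mean inequality, the left side in the lemma is at most $C\sqrt k\int\chi|F|^2e^{-2\Phi}\le C\|F\|_\Phi^2$. We conclude with (7). ∎

### 6.2. Proof of Theorem 3.1

Let $C_1$ be the constant of Lemma 6.1 for $C_*=2$, and set $D=(2C_1+1)\vee4A$. We take $K\ge r_0^{-2}$. Until $K$ is chosen at the end of Step 2, no constant depends on it.

**Step 1: the frame.** At level $j$, write $a=a_j$ and $k=k_j$, and let $W$ be the corresponding window. Cut $B_j$ into $\lceil2\sqrt k\rceil$ equal intervals, and let $\Omega_j$ be the set of their left endpoints.

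For real $f\in L^2$, put $g=e^{-Q}\hat f/\hat h$, so that $|g|\asymp|\hat f|$. For $\xi\in\Omega_j$, define
$$
U_\xi(v)=g(\xi+av)e^{R_\xi(v)},\qquad F_\xi(x)=\int U_\xi(v)W(v)e^{ikvx}dv,\qquad\mathcal E_\xi=\int|g(\omega)|^2e^{-k(\omega-\xi)^2/a^2}d\omega .
$$
Lemmas 6.1 and 6.2 give
$$
a\int|U_\xi|^2W\le C\mathcal E_\xi.\tag{9}
$$
They also give $W\le C$ and $kv^2W\le C$, as well as $e^{R_\xi}W\ge c$ for $|v|\le k^{-1/2}$. By Plancherel's formula,
$$
c\int_{|\omega-\xi|\le a/\sqrt k}|g|^2\le ak\|F_\xi\|^2\le C\mathcal E_\xi,\qquad ak\|F_\xi'\|^2\le Ck\,\mathcal E_\xi.\tag{10}
$$

For fixed $\omega$, the sum of $e^{-k(\omega-\xi)^2/a^2}$ over $\xi\in\Omega_j$ is at most $C\exp(-k\operatorname{dist}(\omega,B_j)^2/(2a^2))$. Also $\operatorname{dist}(\omega,B_j)\ge a_j/2$ for all but at most four levels, and $\sum_je^{-Q(2^j)/8}\le C$. Hence
$$
\sum_j\sum_{\xi\in\Omega_j}\mathcal E_\xi\le C\|f\|^2.\tag{11}
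$$
The intervals $|\omega-\xi|\le a/\sqrt k$ cover $\mathbb R_+$, and $|\hat f|$ is even. So (10) and (11) give $\sum_{j,\xi}a_jk_j\|F_\xi\|^2\asymp\|f\|^2$.

Let $N_j=\lceil M\sqrt{k_j}\rceil$ with $M\ge1$. By (10),
$$
ak\,\Big|\frac1{N_j}\sum_{l\in\mathbb Z}|F_\xi(l/N_j)|^2-\|F_\xi\|^2\Big|\le\frac{2ak}{N_j}\|F_\xi\|\,\|F_\xi'\|\le\frac CM\,\mathcal E_\xi .
$$
Let $\Gamma_{j,n}f$ be the vector of real and imaginary parts of
$$
c_*\sqrt{a_jk_j/N_j}\;F_\xi(l/N_j),\qquad\xi\in\Omega_j,\quad l/N_j\in[n,n+1).
$$
Fix $M$ large, and then $c_*>0$ small. We obtain $d_j\le Ck_j$ and, for some $c_0>0$,
$$
2c_0^2\|f\|^2\le\sum_{j,n}|\Gamma_{j,n}f|^2\le\|f\|^2 .
$$

**Step 2: proof of (i).** Let $f=\sum_\ell\beta_\ell h(\cdot-\theta_\ell)$ with $\Lambda=\{\theta_\ell\}$. Then $g(\omega)=e^{-Q(\omega)}\sum_\ell\beta_\ell e^{-i\theta_\ell\omega}$. So $U_\xi$ has the form (5), with
$$
x_\ell=\theta_\ell/\lambda_j,\qquad\tau=aQ'(\xi)/k\in[0,D].
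$$
Call the level $j$ *low* if $Q(a_j)<K$. At any other level, $j\ge1$ and $\tau\ge Q(a)/(2Ak)\ge1/(4A)\ge1/D$.

Let $E_j$ be the union of the intervals $7J$ over the heavy $J$ of level $j$. If $j$ is low, add the intervals $[x_\ell-1,x_\ell+1]$. Put
$$
\mathcal S=\{(j,n):\operatorname{dist}([n,n+1),E_j)<2\}.
$$
Lemma 6.3, (9) and (11) give
$$
\sum_{(j,n)\notin\mathcal S}|\Gamma_{j,n}f|^2\le C\sum_{j,\xi}k_j^{-1/2}\mathcal E_\xi\le CK^{-1/2}\|f\|^2 .
$$
We fix $K$ so that this is at most $c_0^2\|f\|^2$. This proves (i). From now on $k_j\asymp Q(2^j)$, and the number of low levels is bounded.

**Step 3: proof of (ii).** We return to the original scale, and $\mu$ now counts the points of $\Lambda$. A heavy interval $J$ of level $j$ becomes $I=\lambda_jJ$, which is dyadic because $\lambda_j$ is a power of two. Since $1-1/q=1/A$, heaviness implies
$$
\mu(I)\ge ck_j,\qquad a_j|I|=k_j|J|\le C\mu(I)\big(k_j/\mu(I)\big)^{1/A}.\tag{12}
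$$
In particular, only finitely many levels have heavy intervals.

Consider the pairs $(j,I)$ in which $I$ is maximal among the heavy intervals of level $j$. For fixed $j$, these intervals are disjoint. Each pair accounts for at most $C|J|$ cells, of total area at most $Ca_j|I|$. The intervals added at low levels contribute at most $Cs$. It remains to prove that $\sum a_j|I|\le Cs$, where the sum is over all pairs.

Call $(j,I)$ *free* if $I$ is not contained in a heavy interval of higher level. Every other pair $(i,I')$ has $I'\subset I$ for some free pair $(j,I)$ with $j>i$. The pairs attached in this way to $(j,I)$ contribute at most $\sum_{i<j}a_i|I|\le a_j|I|$. So it is enough to sum over free pairs.

For $\theta\in\Lambda$ lying in a heavy interval, let $j(\theta)$ be the highest level of such an interval. Let $(j,I)$ be free and $\theta\in I$. Then $j\le j(\theta)$. Since dyadic intervals that meet are nested, $I$ contains a heavy interval of level $j(\theta)$. Hence $\mu(I)\ge ck_{j(\theta)}$. By (12) and (4),
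$$
\sum_{(j,I)\text{ free}}a_j|I|\le C\sum_{(j,I)\text{ free}}\ \sum_{\theta\in\Lambda\cap I}\Big(\frac{k_j}{\mu(I)}\Big)^{1/A}\le C\sum_\theta\sum_{j\le j(\theta)}\Big(\frac{k_j}{k_{j(\theta)}}\Big)^{1/A}\le Cs .
$$

**Step 4: proof of (iii).** A heavy interval $J$ meets $[0,p/\lambda_j]$ and has length at most $C(s/k_j)^{1/q}$. By (ii), $k_j\le Cs$ for every cell of $\mathcal S$. The bound on $|n|$ follows.

If $\Lambda$ is a union of two $\delta$-separated sets, then $\mu(I)\le4\vee(4|I|/\delta)$. By (12), $k_j\le C\mu(I)$ and $a_j|I|\le C\mu(I)$. So a level with a heavy interval has $k_j\le C$ or $a_j\le C/\delta$. At low levels, $a_j\le C$. ∎

### 6.3. Proof of Proposition 4.2

We start with a test for group-sparse means, of the type studied in [15, 18].

**Lemma 6.4.** *Let $Z_i\sim\mathcal N(\nu_i,\mathrm{Id}_d)$, $i=1,\dots,G$, be independent. Let $m\ge1$, $\alpha\in(0,1)$ and $L=\log(e+G/m^2)+\log(1/\alpha)$. There is a test of $\nu=0$ of level $\alpha$ whose type II error is at most $3\alpha$ whenever some set $S$ of at most $m$ indices has $\sum_{i\in S}|\nu_i|^2\ge Cm\sqrt d\,L$.*

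*Proof.* By [19, Lemma 1], the events $\{\chi^2_d\ge d+2\sqrt{dx}+2x\}$ and $\{\chi_d^2\le d-2\sqrt{dx}\}$ each have probability at most $e^{-x}$.

Put $t=2\sqrt{dL}+2L$ and $X_i=(|Z_i|^2-d-t)_+$. Under the null, $\mathbb P_0(X_i>2\sqrt{dx}+2x)\le e^{-L-x}$ for $x\ge0$. Hence $\mathbb E_0X_i^2\le C_2^2de^{-L}$ for a universal $C_2$, and $\operatorname{Var}_0\sum_iX_i\le C_2^2\alpha dm^2$. Reject when
$$
\sum_i(X_i-\mathbb E_0X_i)>C_2m\sqrt d .
$$
By Chebyshev's inequality, this test has level $\alpha$.

Under the alternative, the sum over $i\notin S$ is stochastically larger than under the null. So it is at least $-C_2m\sqrt d$ with probability at least $1-\alpha$. Write $r^2=\sum_{i\in S}|\nu_i|^2$. With probability at least $1-2\alpha$,
$$
\sum_{i\in S}(X_i-\mathbb E_0X_i)\ge r^2-2r\sqrt{2L}-2\sqrt{mdL}-mt-C_2m\sqrt d .
$$
This exceeds $2C_2m\sqrt d$ when $C$ is large. ∎

We may take $\varepsilon=1$. Apply Theorem 3.1 with $2s$ points. Call a cell *admissible* if it satisfies $k_j\le Cs$ and both bounds in (iii). Let $G_j$ be the number of admissible cells of level $j$. At an admissible level, $\mathcal S$ has at most $m_j=Cs/k_j\ge1$ cells, and
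$$
k_jG_j\le C\big(p2^j+s(k_j/s)^{1/A}\big),\qquad G_j/m_j^2\le C\big(1+p2^jk_j/s^2\big).\tag{13}
$$

Apply the maps $\Gamma_{j,n}$ of the admissible cells to the data. The resulting noise has known covariance at most $\mathrm{Id}$. After adding an independent Gaussian vector, we have independent vectors $Z_{j,n}\sim\mathcal N(\Gamma_{j,n}g,\mathrm{Id})$. Under the alternative, (i) and the triangle inequality give $\sum_{\mathcal S}|\Gamma_{j,n}g|^2\ge c_0^2\|f\|^2/4$.

Set $b=1$ if $s^2\le p$. Let $j_*\ge0$ be the smallest integer with $2^{j_*}\ge b$, and put $\alpha'=\alpha/12$.

*Levels $j<j_*$.* These exist only if $s^2>p$. Merge all their admissible cells into one group. By (13) and (4), its dimension is at most $C(pb_\delta+s)$. Lemma 6.4, with $G=m=1$ and risk $\alpha'$, detects an energy $C\psi\log(e/\alpha)$ in this group.

*Levels $j\ge j_*$.* Apply Lemma 6.4 to each admissible level, with risk $\alpha'2^{j_*-j}$. By (4), we have $p2^jk_j/s^2\le C2^{(A+1)(j-j_*)}(1\vee p/s^2)$. By (13), the detection thresholds of these levels add up to at most
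$$
C\log(e/\alpha)\log(e+p/s^2)\sum_{j\ge j_*}\frac{s\,(1+j-j_*)}{\sqrt{k_j}}\le C\log(e/\alpha)\log(e+p/s^2)\,\frac s{\sqrt{Q(b)}}.
$$
If $s^2\le p$, this is at most $C\psi\log(e/\alpha)$. If $s^2>p$, then $s/\sqrt{Q(b)}=\sqrt{pb}$, and an admissible level $j\ge j_*$ exists only if $b\le Cb_\delta$. So the same bound holds.

Reject if one of these tests rejects. If $c_0^2\|f\|^2/4$ exceeds the sum of all thresholds, at least one threshold is exceeded. Both errors are then at most $3\alpha'=\alpha/4$.

To remove the added randomness, reject when the conditional probability of rejection given the data exceeds $1/2$. By Markov's inequality, this at most doubles each error. ∎

### 6.4. Proof of the lower bound in Theorem 4.1

Take $\varepsilon=1$. It suffices to treat $f^0=0$. In the other case, $f^0+\mathcal F_{\lceil s/2\rceil}(0)\subset\mathcal F_s(0)$ and $\psi(s,p,0)\le C\psi(\lceil s/2\rceil,p,0)$.

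We use the second moment method [16]. If $f,f'$ are independent draws from a prior on $\mathcal F_s(\delta)$, then
$$
R_\rho^\star\ge1-\tfrac12\big(\mathbb Ee^{\langle f,f'\rangle}-1\big)^{1/2}-\mathbb P(\|f\|<\rho).\tag{14}
$$
This also holds for randomized tests.

**The bound $\sqrt s$.** Features at $s$ points with spacing $p/s$ span a subspace of dimension $s$ contained in $\mathcal F_s(\delta)$. Give $f$ independent uniform coordinates $\pm\rho/\sqrt s$ in an orthonormal basis of it. Then $\mathbb Ee^{\langle f,f'\rangle}=\cosh(\rho^2/s)^s\le e^{\rho^4/(2s)}$. So $\rho^\star(\alpha)^2\ge c_\alpha\sqrt s$.

**The case $s^2\le p$.** The $4\pi$-periodization of $|\hat h|^2$ is bounded above and below. Hence
$$
c|\beta|\le\Big\|\sum_l\beta_l\,h(\cdot-l/2)\Big\|\le C_3|\beta|.\tag{15}
$$
For such signals, $y$ can be simulated from an observation of $\nu=C_3\beta$ in standard Gaussian noise, by applying a contraction and adding noise. So we may work in that sequence model.

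In each block $[(i-1)p/s,(i-\frac12)p/s]$, $i=1,\dots,s$, fix $n=\lfloor p/s\rfloor$ points of $\frac12\mathbb Z$. Independently in each block, choose one of them uniformly, and give that coordinate of $\nu$ the value $\pm t$ with a uniform sign. The locations are $\delta$-separated.

Take $t^2=u\log(ep/s^2)$ with $0<u\le1$. Then $\cosh t^2-1\le u^2ep/s^2$, and the second moment is
$$
\big(1+(\cosh t^2-1)/n\big)^s\le e^{2eu^2}.
$$
Since $\|f\|^2\ge cst^2$, a small $u$ gives $\rho^\star(\alpha)^2\ge c_\alpha s\log(ep/s^2)$.

**The case $s^2>p$.** We need a large space of clusters whose energy is spread over a band of width $a$. The argument adapts classical range restriction and Nikolskii inequalities for weighted polynomials [20].

**Lemma 6.5.** *Let $a\ge1$ and $d=\lceil Q(a)\rceil$. The span of the features at $0,1/a,\dots,(2d-1)/a$ contains a subspace $V$ of dimension $d$ with the following property. If $\Pi_x$ is the orthogonal projection on the translate of $V$ by $x$, then $\Xi(x)=\operatorname{tr}(\Pi_0\Pi_x)$ satisfies $\int_{\mathbb R}\Xi\le Cd^2/a$.*

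*Proof.* Write $z=e^{-i\omega/a}$. Let $V$ consist of the functions with $\hat f=\hat hP$, where $P(\omega)=(1-z)^dP_1(z)$ and $P_1$ is a real polynomial of degree less than $d$. We claim that, even for complex $P_1$,
$$
\sup_{\mathbb R}|P|^2e^{-2Q}\le\frac{Cd}a\int|P|^2e^{-2Q}.\tag{16}
$$

Normalize so that $\sup|P|e^{-Q}=1$. By periodicity of $P$ and monotonicity of $Q$, the supremum is attained at some $\xi\in[-\pi a,\pi a]$. On the half circle $\{|z|=1,\ \operatorname{Re}z\le0\}$ we have $|P_1|\le|P|\le e^{Q(\pi a)}\le C^d$. The Bernstein–Walsh inequality extends this bound to the whole circle, with a larger $C$. Hence $1\le(C|\xi|/a)^d$, that is, $|\xi|\ge a/C$.

Lemma 6.1 now gives a positive integer $n\le Cd$ such that $\lambda=aQ'(\xi)$ satisfies $|\lambda|\le n$ and
$$
Q(\xi+av)\le Q(\xi)+\lambda v+nv^2\qquad\text{for }|v|\le\pi.
$$
Put $H(v)=(1-\lambda n^{-1}\sin v)^n\cos^{16n}(v/2)$. On $[-\pi,\pi]$ we have $|v-\sin v|\le v^2$ and $\cos^2(v/2)\le e^{-v^2/4}$. Therefore
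$$
0\le H(v)\le e^{-\lambda v-nv^2}\le e^{Q(\xi)-Q(\xi+av)},\qquad H(0)=1.
$$
The trigonometric polynomial $P(\xi+av)H(v)$ has at most $Cd$ terms. By the Cauchy–Schwarz inequality, $|P(\xi)|^2\le Cd\int_{-\pi}^\pi|P(\xi+av)H(v)|^2dv$. This proves (16).

Let $e_1,\dots,e_d$ be an orthonormal basis of $V$, and put $\mathcal K=\sum_l|\hat e_l|^2$. By (16), $\mathcal K\le Cd/a$, and $\int\mathcal K=2\pi d$. Since $\Xi(x)=\sum_{l,l'}\langle e_l,e_{l'}(\cdot-x)\rangle^2$, Plancherel's formula gives $\int\Xi=(2\pi)^{-1}\int\mathcal K^2\le Cd^2/a$. ∎

Put $a=b_\delta$. It remains to prove $\rho^\star(\alpha)^2\ge c_\alpha\sqrt{pa}$. If $a=1$, use the previous case with $\lfloor\sqrt p\rfloor$ features. If $pa\le C_\alpha s$, use the bound $\sqrt s$. So we may assume $1<a\le1/\delta$ and $pa>C_\alpha s$, with $C_\alpha$ as large as needed.

*The prior.* Let $d$ and $V$ be as in Lemma 6.5. We have $pad\le2pbQ(b)=2s^2$, and hence $pa/d\ge C_\alpha^2/2$. Set $m=\lfloor c_1\sqrt{pa/d}\rfloor$, where $c_1$ is a small constant. Then $2md\le s$ and $2d/a\le p/2$, and $m$ is as large as we wish.

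Draw $x_1,\dots,x_m$ independently and uniformly in $[0,p/2]$. Let $\mathcal A$ be the event
$$
\min_{i\ne i'}|x_i-x_{i'}|\ge2d/a\qquad\text{and}\qquad\sum_{i\ne i'}\Xi(x_i-x_{i'})\le d .
$$
A union bound, Lemma 6.5 and Markov's inequality give $\mathbb P(\mathcal A^c)\le Cm^2d/(pa)\le Cc_1^2\le1/2$.

Let $\mathsf U:\mathbb R^{md}\to L^2$ have columns $e_l(\cdot-x_i)$. Condition $x$ on $\mathcal A$, and set
$$
f=\sqrt t\,\mathsf UZ,\qquad Z\sim\mathcal N(0,\mathrm{Id}_{md}),\qquad t=u/\sqrt d,\qquad 0<u\le1/4 .
$$
This signal has at most $s$ features, at mutual distances at least $1/a\ge\delta$. So it lies in $\mathcal F_s(\delta)$.

*Its energy.* On $\mathcal A$, we have $\mathsf U^*\mathsf U=\mathrm{Id}+\mathsf E$ with $\operatorname{tr}\mathsf E=0$ and $\|\mathsf E\|^2_{\rm HS}\le d$. Given $x$, the energy $\|f\|^2$ has mean $tmd$ and variance at most $4t^2md$. Therefore
$$
\mathbb P\big(\|f\|^2<tmd/2\big)\le16/(md),\qquad tmd\ge cu\sqrt{pa}.\tag{17}
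$$

*Its second moment.* Let primes denote an independent copy, and put $\mathsf N=\mathsf U^*\mathsf U'$. Then $\|\mathsf N\|_{\rm op}\le1+\sqrt d$, so $t^2\|\mathsf N\|_{\rm op}^2\le1/4$. Hence
$$
\mathbb E\big[e^{\langle f,f'\rangle}\mid x,x'\big]=\det(\mathrm{Id}-t^2\mathsf N\mathsf N^\top)^{-1/2}\le e^{t^2\|\mathsf N\|_{\rm HS}^2}=\prod_{i=1}^me^{t^2Y(x_i)},
$$
where $Y(x)=\operatorname{tr}(\Pi_x\mathsf U'\mathsf U'^*)=\sum_{i'}\Xi(x-x'_{i'})\ge0$.

Since $\Pi_x$ has rank $d$, $Y(x)$ is at most the sum of the $d$ largest eigenvalues of $\mathrm{Id}+\mathsf E'$. Thus $Y\le d+\sqrt d\,\|\mathsf E'\|_{\rm HS}\le2d$, and $t^2Y\le1$. For an unconditioned uniform $x_i$, Lemma 6.5 then gives
$$
\mathbb Ee^{t^2Y(x_i)}\le1+2t^2\,\mathbb EY(x_i)\le1+Cu^2\,\frac{md}{pa}\le1+\frac{Cu^2}m .
$$
The variable $\prod_ie^{t^2Y(x_i)}-1$ is non-negative, so conditioning on $\mathcal A$ at most doubles its mean. We obtain
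$$
\mathbb Ee^{\langle f,f'\rangle}-1\le2\big(e^{Cu^2}-1\big).
$$
Choose $u$ small and $C_\alpha$ large. Then (14) and (17) give $\rho^\star(\alpha)^2\ge c_\alpha\sqrt{pa}$. ∎

### 6.5. Proof of Corollary 3.2

*Upper bound.* Let $\mathfrak S$ be the family of sets of admissible cells that satisfy (ii) for $2s$ points. Put $\|g\|_*^2=\max_{\mathcal S\in\mathfrak S}\sum_{\mathcal S}|\Gamma_{j,n}g|^2$. Let $\tilde f$ minimize $\|y-\cdot\|_*$, up to an error $\varepsilon$, over a countable dense subset of $\mathcal F_s(\delta)$. Theorem 3.1 gives
$$
c_0\|\tilde f-f\|\le\|\tilde f-f\|_*\le2\varepsilon\|w\|_*+\varepsilon.
$$
By Gaussian concentration, $\mathbb E\|w\|_*^2\le C(s+\log\operatorname{Card}\mathfrak S)$. For $t=\log(e+p/s)$, we have $\operatorname{Card}\mathfrak S\le e^{Cts}\prod_j(1+e^{-tk_j})^{G_j}$. By (13), $\sum_jG_je^{-tk_j}\le C(p+s)e^{-t}\le Cs$. So $\log\operatorname{Card}\mathfrak S\le Cts$.

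*Lower bound.* For $s>p$, use the $s$-dimensional subspace of Section 6.4. For $s\le p$, use (15) and the block prior of that section, with $t^2=\frac12\log(2n)$. In each block there are $2n$ hypotheses, at mutual distances at least $t$. By the Cauchy–Schwarz inequality, any rule finds the right one with average probability at most $e^{t^2/2}(2n)^{-1/2}\le2^{-1/4}$. The Bayes risk is thus at least $ct^2\varepsilon^2$ in each of the $s$ blocks. ∎

### 6.6. Proof of Theorem 5.1

**Step 1: tails.** We use an extrapolation argument in the manner of Turán [24]. Let $P(t)=\sum_{\ell\le n}c_\ell e^{\nu_\ell t}$ with $\operatorname{Re}\nu_\ell\le0$, and put $\tau=n^{-1/2}$.

For $N\ge n$, interpolate $z^N$ at the points $e^{\nu_\ell\tau}$ of the closed unit disc. By Newton's formula, the interpolant $\sum_{i<n}\gamma_iz^i$ satisfies
$$
\sum_{i<n}|\gamma_i|\le\sum_{i<n}2^i\binom Ni\le(2eN/n)^n.
$$
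Since $P(t+N\tau)=\sum_{i<n}\gamma_iP(t+i\tau)$, we get
$$
\int_{N\tau}^{(N+1)\tau}|P|^2e^{-t^2}dt\le(2eN/n)^{2n}e^{\,n-N^2/n}\int_0^{\sqrt n}|P|^2e^{-t^2}dt .
$$
The factor on the right is at most $e^{-N}$ once $N/n$ exceeds a universal constant.

Let $f$ be a combination of $n=2s$ Gaussians located in $[0,p]$. The functions $f(p+t)$, $f(-t)$ and $\hat f(\pm t)$ all have the form $P(t)e^{-t^2/2}$. Summing over $N$ gives Erdélyi's inequality $\|f'\|\le C\sqrt s\|f\|$. It also shows that the fraction of the energy of $f$ outside $[-C_0\sqrt s,p+C_0\sqrt s]$ tends to zero as $C_0\to\infty$, uniformly in $f$ and $s$.

**Step 2: upper bound.** Let $\mathcal If=\sum_if(t_i)\mathbf 1_{[t_i,t_i+\Delta)}$, so that $\|\mathcal If\|=\|f\|_T$. For $f\in H^1$,
$$
\|\mathcal If-f\mathbf 1_{[t_1,t_T+\Delta)}\|\le\Delta\|f'\|.\tag{18}
$$
For $C_0$ large, Step 1 gives $\|\mathcal If-f\|\le c_0\|f\|/2$ on $\mathcal F_s(\delta)-\mathcal F_s(\delta)$. In particular, $\|f\|_T\asymp\|f\|$ on this set. The interpolated noise has known covariance at most $\varepsilon^2\mathrm{Id}$. Apply Proposition 4.2 to $\mathcal Iy-\mathcal If^0$.

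**Step 3: lower bound.** By (18), $\|\mathcal If\|\le\sqrt2\,\|f+\Delta f'\|$ for all real $f\in H^1$. So the sampled data can be simulated from $f+\Delta f'+(\varepsilon/\sqrt2)w$, by applying a linear map of norm at most $\sqrt2$ and adding noise. This last observation follows model (1) with the feature $h+\Delta h'$.

For $\Delta\le1/2$, that feature satisfies Assumption 2.1 with a universal $A$ and
$$
Q(\omega)=\frac{1+\omega^2}2-\frac12\log\frac{1+\Delta^2\omega^2}{1+\Delta^2},
$$
because $3\omega/4\le Q'(\omega)\le\omega$ on $\mathbb R_+$ and $|Q''|\le2$. By Steps 1 and 2, $\|f+\Delta f'\|\asymp\|f\|_T$ on $\mathcal F_s(\delta)-\mathcal F_s(\delta)$. The lower bound of Theorem 4.1 therefore carries over. ∎

## References

[1] P. Abdalla, G. Paouris and R. Vershynin. On the geometry of Gaussian mean shift detection. arXiv:2611.14264, 2026.

[2] J.-M. Azaïs, Y. De Castro and S. Mourareau. Testing Gaussian process with applications to super-resolution. *Appl. Comput. Harmon. Anal.* 48, 2020.

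[3] Y. Baraud. Non-asymptotic minimax rates of testing in signal detection. *Bernoulli* 8, 2002.

[4] B. Berndtsson and J. Ortega-Cerdà. On interpolation and sampling in Hilbert spaces of analytic functions. *J. Reine Angew. Math.* 464, 1995.

[5] C. Butucea, J.-F. Delmas, A. Dutfoy and C. Hardy. Off-the-grid learning of mixtures from a continuous dictionary. arXiv:2207.00171, 2022.

[6] C. Butucea, J.-F. Delmas, A. Dutfoy and C. Hardy. Off-the-grid prediction and testing for linear combination of translated features. arXiv:2212.01169, 2022.

[7] D. Cai, X. Chen, X. Shao and Y. Wang. Learning Fourier-sparse signals and multiband signals. arXiv:2609.02977, 2026.

[8] T. T. Cai, Y. C. Eldar and X. Li. Global testing against sparse alternatives in time-frequency analysis. *Ann. Statist.* 44, 2016.

[9] E. J. Candès and C. Fernandez-Granda. Towards a mathematical theory of super-resolution. *Comm. Pure Appl. Math.* 67, 2014.

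[10] O. Collier, L. Comminges and A. B. Tsybakov. Minimax estimation of linear and quadratic functionals on sparsity classes. *Ann. Statist.* 45, 2017.

[11] Y. De Castro and F. Gamboa. Exact reconstruction using Beurling minimal extrapolation. *J. Math. Anal. Appl.* 395, 2012.

[12] L. Demanet and L. Ying. Wave atoms and sparsity of oscillatory patterns. *Appl. Comput. Harmon. Anal.* 23, 2007.

[13] T. Erdélyi. Bernstein-type inequalities for linear combinations of shifted Gaussians. *Bull. London Math. Soc.* 38, 2006.

[14] L. Hörmander. *An Introduction to Complex Analysis in Several Variables*, 3rd ed. North-Holland, 1990.

[15] Yu. I. Ingster and O. Lepski. Multichannel nonparametric signal detection. *Math. Methods Statist.* 12, 2003.

[16] Yu. I. Ingster and I. A. Suslina. *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer, 2003.

[17] Yu. I. Ingster, A. B. Tsybakov and N. Verzelen. Detection boundary in sparse regression. *Electron. J. Stat.* 4, 2010.

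[18] S. Kotekal and C. Gao. Minimax signal detection in sparse additive models. arXiv:2304.09398, 2023.

[19] B. Laurent and P. Massart. Adaptive estimation of a quadratic functional by model selection. *Ann. Statist.* 28, 2000.

[20] E. Levin and D. S. Lubinsky. *Orthogonal Polynomials for Exponential Weights*. Springer, 2001.

[21] D. M. Ostrovskii. Near-optimal and tractable estimation under shift-invariance. arXiv:2411.03383, 2024.

[22] G. Schiebinger, E. Robeva and B. Recht. Superresolution without separation. *Inf. Inference* 7, 2018.

[23] G. Tang, B. N. Bhaskar and B. Recht. Near minimax line spectral estimation. *IEEE Trans. Inform. Theory* 61, 2015.

[24] P. Turán. *On a New Method of Analysis and Its Applications*. Wiley, 1984.
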